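# Symmetry Breaking by the Random Update Order in Heterogeneous-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Separate policies let a cooperative team express a division of labour, but they do not ensure that the team learns one. Identical agents that update simultaneously stay identical, and can end exponentially below the optimal return. *Heterogeneous-Agent Mirror Learning* (HAML) instead updates agents one at a time, in an order redrawn at every iteration. We ask which equilibria this shuffling rules out when it is the only randomness in training.

For exact updates with a divergence drift, we prove that HAML cannot learn to randomise. Its limit is almost surely the initial policy conditioned on actions that were exactly tied throughout training. This holds for **every** fully mixed initial policy, under nondegeneracy conditions satisfied by almost every Markov game, and by almost every symmetric one. Without initial ties, the limit is a strict deterministic equilibrium whose distribution is continuous in the initial policy and the game. Simultaneous updates and prescribed orders can both fail to reach a strict equilibrium.

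## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) often requires interchangeable agents to take different roles. Zhong et al. (2024) exhibit a game in which a shared policy earns only a fraction $2^{1-n}$ of the optimal return. Their remedy, HAML, gives each agent its own policy and updates the policies sequentially in a random order. Its guarantees are monotonic improvement and convergence to the set of Nash equilibria.

These guarantees leave the motivating problem open, because the best shared policy in that game is itself a Nash equilibrium. General saddle-avoidance theorems do not settle the matter either. Those that discard a null set of initial points may discard every shared initialisation. Those that cover all initial points use additive noise or continuously distributed step sizes. A random order offers only finitely many choices, and its effect vanishes at an equilibrium.

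We show that the order nevertheless suffices. Our contributions are as follows.

- **An inheritance theorem.** Any randomisation in the limit was already present in the initial policy, in exactly the same proportions (Theorem 5).
- **Stable equilibrium selection.** Every fully mixed start without ties leads almost surely to a strict equilibrium, with continuous selection probabilities (Theorem 6). The expected time spent stalled near a fully mixed equilibrium is bounded uniformly over all other starts (Proposition 7).
- **Genericity under symmetry.** The hypotheses hold almost everywhere within each class of games with interchangeable agents (Theorem 8).

The proof has two ingredients. Multilinearity prevents different orders from sharing a stable direction within the support of an equilibrium. Analyticity then turns this local fact into an exact identity that can be traced back to the first iteration.

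## 2 Preliminaries

We first fix the setting and the algorithm, and then describe the gap in existing guarantees.

### 2.1 Problem Formulation and Notation

We consider a finite cooperative Markov game with $n\ge2$ agents, reward $r$, transition kernel $P$, discount $\gamma\in[0,1)$ and a positive initial distribution. Action sets may depend on the state. The polytope of product policies is $\Pi$.

We write $J(\pi)$, $V_\pi$, $Q_\pi$, $A_\pi$ and $\rho_\pi$ for the return, value functions, advantage and discounted occupancy. The function $Q_\pi(s,\cdot)$ is extended multilinearly to signed measures on the action sets. Thus $Q^i_\pi(s,a)=Q_\pi(s,a,\pi^{-i})$ and $A^i_\pi=Q^i_\pi-V_\pi$.

A triple $\alpha=(i,s,a)$ is *unused* if $\pi^i(a|s)=0$, and $\pi$ is *fully mixed* if no triple is unused. Agent $i$ *mixes* at $s$ if it uses at least two actions there. A policy is

- *stationary* if $A^i_\pi(s,a)=0$ for all used triples;
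- a *Nash equilibrium* (NE) exactly when $A^i_\pi(s,a)\le0$ for all triples;
- *strict* if it is deterministic and all unused triples have negative advantage;
- *tie-free* if every function $Q^i_\pi(s,\cdot)$ is injective.

Let $T^i_s$ be the space of signed measures of total mass zero on the support of $\pi^i(\cdot|s)$.

**Definition 1.** A stationary policy $\pi$ is *regular* if every unused triple has nonzero advantage and, at each state, the symmetric form
$$\mathcal H_s(u,v)=\sum_{i\ne j}Q_\pi(s,u^i,v^j,\pi^{-ij})$$
is nondegenerate on $\bigoplus_iT^i_s$.

### 2.2 HAML with a Divergence Drift

Let $f$ be real analytic on $(0,\infty)$, with $f''>0$, $f(1)=f'(1)=0$ and $f''(1)=1$. We study HAML with an unrestricted neighbourhood and the drift
$$\mathfrak D^i_\pi(\hat\pi^i|s)=\frac1\eta\sum_a\pi^i(a|s)\,f\!\left(\frac{\hat\pi^i(a|s)}{\pi^i(a|s)}\right).$$
An iteration computes $Q_\pi$ once and updates the agents in an order $\sigma$. At the turn of agent $i$, let $\xi^j$ be the new policy of $j$ if $j$ has moved, and its old policy otherwise. The objective separates over states. With $\varphi=(f')^{-1}$, its maximiser is
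$$\hat\pi^i(a|s)=\pi^i(a|s)\,\varphi\big(\eta q(a)-\nu\big),\qquad q(a)=Q_\pi(s,a,\xi^{-i}),\tag{1}$$
where $\nu\in[\eta\min q,\eta\max q]$ normalises the distribution.

The two directions of KL divergence give $\varphi(u)=e^u$ and $\varphi(u)=1/(1-u)$. The $\chi^2$ drift gives $\varphi(u)=1+u$. We also use (1) on the boundary of $\Pi$, and call the resulting map $G_\sigma:\Pi\to\Pi$ a *sweep*.

**Definition 2.** Put $D=(\max r-\min r)/(1-\gamma)$. The step size $\eta>0$ is *admissible* if $\varphi$ is defined on $[-\eta D,\eta D]$ and each $G_\sigma$ is injective on $\Pi$ with an invertible differential everywhere.

By the implicit function theorem, the first condition makes $G_\sigma$ analytic on a neighbourhood of $\Pi$. All sufficiently small $\eta$ are admissible, since $DG_\sigma\to I$ uniformly on the convex set $\Pi$. For $\varphi=\exp$ in a one-state game, every $\eta$ is admissible: replacing $\eta$ by $-\eta$ undoes an agent's step.

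Throughout, $\eta$ is admissible, $\pi_0$ is fully mixed, and $\pi_{k+1}=G_{\sigma_k}(\pi_k)$. The orders $\sigma_k$ are independent and identically distributed, and each permutation has probability at least $p>0$.

### 2.3 The Gap in Existing Guarantees

**Example 1** (Zhong et al., 2024, Appendix A). There is one state, $n$ is even, and actions are binary. The reward is $1$ at $(0^{n/2},1^{n/2})$ and $(1^{n/2},0^{n/2})$, and $0$ elsewhere.

Write $J^*$ for the optimal return. The uniform policy is the best shared policy, with return $2^{1-n}J^*$, and it is an NE. An algorithm could therefore improve monotonically, converge to an NE, and gain nothing over parameter sharing.

## 3 Our Results

Section 3.1 isolates the linear mechanism, and Section 3.2 states the main theorem. Sections 3.3 and 3.4 give its consequences and scope.

### 3.1 Opposite Orders Share No Stable Direction

Within the support of an equilibrium, a linearised sweep is block coordinate ascent on a quadratic form. The diagonal blocks of that form vanish, because the objective at a state is linear in each agent's policy.

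**Lemma 3.** *Let $T=\bigoplus_iT^i$ be an orthogonal decomposition of a Euclidean space, with projections $E_i$. Let $H$ be invertible and self-adjoint, with $E_iHE_i=0$ for all $i$. For $\sigma=(i_1,\dots,i_n)$, set*
$$L_\sigma=(I+E_{i_n}H)\cdots(I+E_{i_1}H).$$
*Fix an order $\sigma$ and its reverse $\bar\sigma$. If $L_{\sigma_k}\cdots L_{\sigma_0}x\to0$ for every sequence with values in $\{\sigma,\bar\sigma\}$, then $x=0$.*

The proof is in Appendix B.2.

### 3.2 Randomisation Is Inherited

On the boundary of $\Pi$, the orders can share stable directions, since the probabilities of inferior actions decay under all of them. At a regular NE $\pi_*$, an unused triple $\alpha=(j,s,a)$ decays with *multiplier*
$$\lambda_\alpha=\varphi\big(\eta A^j_{\pi_*}(s,a)\big)\in(0,1).$$
We call $\alpha$ *exposed* if $j$ mixes at $s$. Such an agent might offset the decay by shifting mass between its used actions, so that its teammates notice nothing. The next definition excludes this coincidence.

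**Definition 4.** A regular NE $\pi_*$ is *non-resonant* if transitions do not depend on actions, or if every exposed triple $\alpha$ satisfies:

- **(N1)** $\lambda_\alpha$ is not a product of two or more multipliers, with repetitions allowed;
- **(N2)** no common eigenvector of the maps $DG_\sigma(\pi_*)$ has a nonzero $\alpha$-coordinate.

The condition is automatic for one-state games, for games with binary actions, and for fully mixed equilibria. Example 2 shows that it cannot be omitted in general.

**Theorem 5 (Inheritance).** *Let $\pi_*$ be a regular, non-resonant NE with $\Pr(\pi_k\to\pi_*)>0$. Then, for every agent $i$, state $s$, and actions $a,b$ in the support of $\pi^i_*(\cdot|s)$,*
$$\frac{\pi_*^i(a|s)}{\pi_*^i(b|s)}=\frac{\pi_0^i(a|s)}{\pi_0^i(b|s)}.$$
*Moreover, $Q^i_{\pi_k}(s,a)=Q^i_{\pi_k}(s,b)$ for every $k\ge0$ and every sequence of orders.*

The proof is in Appendix C. In particular, a fully mixed regular NE is approached with positive probability only from itself. Since (1) depends only on payoff differences, the one-state case also covers randomly ordered multiplicative weights in finite exact potential games, at every step size.

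### 3.3 Equilibrium Selection

**Theorem 6.** *Suppose that all stationary policies with return at least $J(\pi_0)$ are regular, and that the NEs among them are non-resonant.*

1. *Under every sequence of orders, $\pi_k$ converges to an NE.*
2. *Almost surely, each limiting action distribution is the corresponding initial distribution conditioned on a subset of actions.*
3. *If $\pi_0$ is tie-free, the limit is almost surely strict.*
4. *If $\pi_0$ is tie-free, then for each deterministic policy $e$, the probability $\Pr(\pi_k\to e)$ is a continuous function of $(\pi_0,r,P)$ at the given point.*

The first item is routine; the others use the random order. For fully mixed equilibria we also have a quantitative bound.

**Proposition 7.** *Every fully mixed regular NE $\pi_*$ has a neighbourhood $U$ and an integer $\ell$ with the following property. For every $\pi_0\ne\pi_*$ and every $m$,*
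$$\Pr\Big(\#\{k:\pi_k\in U,\ J(\pi_k)\le J(\pi_*)\}>m\ell\Big)\le(1-p^\ell)^m.$$

The bound does not deteriorate as $\pi_0$ approaches $\pi_*$. Both statements are proved in Appendix D.

### 3.4 Games with Interchangeable Agents

Symmetric games form a null set among all games, so ordinary genericity says nothing about them. Partition the agents into *types*, with agents of one type having the same action sets. A function of the state and joint action is *symmetric* if it is invariant under permutations within types. Singleton types give the class of all games.

**Theorem 8.** *Fix $f$, $\eta$ and a symmetric kernel $P$. For Lebesgue-almost every pair $(r,\gamma)$ with $r$ symmetric, all stationary policies are regular and, if $\eta$ is admissible, all NEs are non-resonant. Any prescribed $\pi_0$ is tie-free for almost every such pair.*

The proof is in Appendix E. Consequently, identical agents started from the uniform policy almost surely reach a strict equilibrium in almost every symmetric game. Whenever all strict equilibria require different roles, the agents become heterogeneous.

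## 4 Related Work

Zhong et al. (2024) use the random order to show that limit points are equilibria, and report worse results when the order is fixed. They do not analyse which equilibria are selected. Emmons et al. (2022) show that local optima among symmetric policies are NEs, and that broad classes of them are unstable under asymmetric deviations. Our theorem shows that HAML produces such deviations without an added perturbation.

Saddle avoidance from almost every initial point is known for many deterministic methods (Lee et al., 2019), including multiplicative weights (Panageas et al., 2019). Qiu et al. (2026) extend it to stochastic methods whose noise may vanish, again with a random initial point. Pemantle (1990) covers arbitrary initial points by requiring noise in every direction.

The closest results concern randomised coordinate descent. Chen, Li and Lu (2021) prove avoidance of nondegenerate strict saddles from every other initial point. They use continuously distributed step sizes and a hypothesis on Oseledets subspaces, and ask whether these can be removed. Chen, Li and Li (2025) remove both, but exclude a null set of initial points. These papers treat general unconstrained objectives. For cooperative games, we obtain every fully mixed initial point with a fixed step size, include boundary equilibria, and identify what survives when avoidance fails.

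We borrow several ideas. The zero-trace argument for instability of mixed equilibria appears in Kleinberg et al. (2009). The link between exceptional vectors and common invariant subspaces is familiar from random matrix products (Furstenberg and Kifer, 1983). Our stable sets are built by the Lyapunov–Perron method, and Theorem 6(4) follows the cooperation principle of Sumi (2011). Swenson et al. (2020) prove generic regularity for one-state potential games without symmetry constraints.

## 5 Examples and Analysis

Example 1 admits an exact ablation of the update scheme.

**Proposition 9.** *In Example 1 the following hold.*

1. *If identically initialised agents apply (1) simultaneously, their return never exceeds $2^{1-n}J^*$.*
2. *Under any prescribed sequence of orders, every path of fully mixed policies joining sufficiently small neighbourhoods of the two optima contains a start whose return tends to $2^{1-n}J^*$.*
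3. *Under random orders, the return tends to $J^*$ almost surely from every fully mixed start except the uniform policy.*

The next example shows why Definition 4 is needed.

**Example 2.** Take two agents, $\gamma=1/2$ and the $\chi^2$ drift. At state $s$, agent 1 chooses $a\in\{L,R,C\}$ and agent 2 chooses $b\in\{L,R\}$. The reward is $\zeta(a)\zeta(b)-\mathbf 1[a=C]$, where $\zeta(L)=\zeta(C)=1$ and $\zeta(R)=-1$.

The choice $a=R$ leads to an absorbing state $s'$, where agent 1 alone chooses between rewards $0$ and $-1$. Other choices lead to an absorbing state with one joint action and zero reward.

Initially, agent 2 is uniform. Agent 1 plays $(\frac{1-w}2,\frac12,\frac w2)$ at $s$, and takes the costly action at $s'$ with probability $w\in(0,1)$. Under every sequence of orders, the policies converge to a regular NE in which agent 1 plays $(\frac12,\frac12,0)$. Its ratio of $L$ to $R$ therefore changes from $1-w$ to $1$.

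Appendix A verifies the proposition and the example.

## 6 Conclusion

The random order in HAML selects among equilibria. Under generic conditions, it removes all randomisation except that supported by permanent ties, even when the game and the initial policies are exactly symmetric.

The results concern tabular policies, exact advantages and analytic drifts. They do not cover the max-KL penalty of HATRL, the hard constraint of HATRPO, or the clipping of HAPPO. The selected strict equilibrium need not be globally optimal. Nonsmooth updates and degenerate equilibria remain open.

## Appendix A. Proofs of Proposition 9 and Example 2

**Proposition 9.** Let $p_i$ be the probability that agent $i$ plays its action in the first optimal profile. The expected reward is $\prod_ip_i+\prod_i(1-p_i)$.

Consider a stationary policy of positive return. If some $p_i=0$, all $p_j$ are below $1$, and stationarity forces them all to be $0$. The case $p_i=1$ is analogous. In the interior, stationarity says $\sum_{j\ne i}\log\frac{p_j}{1-p_j}=0$ for all $i$, which forces the uniform policy.

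The two optima are strict. At the uniform policy, $\mathcal H$ is a positive multiple of the invertible matrix $\mathbf 1\mathbf 1^\top-I$. Theorems 5 and 6(1) therefore give item 3.

For item 2, every sweep contracts a small neighbourhood of each optimum towards it. Their basins under a prescribed sequence are thus disjoint open sets, and cannot cover the path. A point outside both converges to the uniform policy by Theorem 6(1).

For item 1, the reward is invariant under permutations within each half and under exchanging the halves. Identical agents therefore have identical action values and remain identical. Their expected reward is $2(\theta(1-\theta))^{n/2}\le2^{1-n}$ for some $\theta\in[0,1]$. ∎

**Example 2.** For a policy of the stated form, $V(s')=-2w$. Agent 2 is indifferent whenever agent 1 gives $R$ probability $1/2$.

Against a uniform agent 2, the action values of agent 1 at $s$ are $(0,-w,-1)$, with mean $-w$. Its probability of $R$ is unchanged. The probabilities of $C$ and of the costly action at $s'$ are both multiplied by $1-\eta(1-w)$. Either order therefore preserves the form of the policy, and $w\to0$. At the limit, both unused actions have advantage $-1$ and $\mathcal H_s$ is nondegenerate. ∎

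## Appendix B. Local Analysis of a Sweep

### B.1 Recap of Existing Results

We use Lévy's zero–one law, Sard's theorem, and two algebraic results.

**Krull's theorem.** In a Noetherian local ring with maximal ideal $\mathfrak m$, one has $\bigcap_N\mathfrak m^N=0$. This applies to quotients of the ring of real analytic germs at a point.

**Frisch's theorem** (1967, Théorème I,9). The ring of holomorphic germs along a compact, semianalytic Stein subset of $\mathbb C^d$ is Noetherian. This applies to closed balls and polytopes in $\mathbb R^d$.

Call a subset of such a ball or polytope *analytic* if it is the common zero set of a family of these germs. By Frisch's theorem, every decreasing sequence of analytic subsets stabilises.

### B.2 Proof of Lemma 3

Put $h(x)=\langle x,Hx\rangle$ and $N_\sigma=\sum_{j\text{ before }i}E_iHE_j$. Then $N_\sigma$ is nilpotent and $N_\sigma+N_{\bar\sigma}=H$. The increment $\Delta=L_\sigma x-x$ satisfies $\Delta=Hx+N_\sigma\Delta$, so
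$$(L_\sigma-I)^{-1}=H^{-1}(I-N_\sigma).\tag{2}$$
Since $E_iHE_i=0$, a block step raises $h$ by twice its squared length. Thus $h(L_\sigma x)=h(x)+2|\Delta|^2$. By (2) and Young's inequality, there are $c,C>0$ such that, for all orders and all $x,e$,
$$h(L_\sigma x+e)\ge h(x)+c|x|^2-C|e|^2.\tag{3}$$

The vectors satisfying the hypothesis form a subspace $X$ invariant under $L_\sigma$ and $L_{\bar\sigma}$. Since $h$ increases to zero along their orbits, $h\le0$ on $X$.

Adding (2) for the two orders shows that $2H^{-1}-I$ preserves $X$. Hence $H$ preserves $X$, and by (2) so do $N_\sigma$ and $N_{\bar\sigma}$. Their restrictions are nilpotent, so $\operatorname{tr}(H|_X)=0$. A negative semidefinite operator of trace zero vanishes. As $H$ is invertible, $X=0$. ∎

### B.3 Coordinates

Fix a regular stationary policy $\pi_*$, and put $T^i=\bigoplus_sT^i_s$ and $T=\bigoplus_iT^i$. Near $\pi_*$ we use analytic coordinates $z=(x,y)$:

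- $y_\alpha$ is the probability of a triple $\alpha$ unused by $\pi_*$;
- $x^i_s\in T^i_s$ is $\pi^i(\cdot|s)$ conditioned on the support of $\pi_*^i(\cdot|s)$, minus $\pi_*^i(\cdot|s)$.

For a critic evaluated at $z$ and a current profile $\xi$, take $q$ as in (1) and define $g^i(z,\xi)\in T^i$ by
$$g^i_s(a)=\eta\,\pi_*^i(a|s)\Big(q(a)-\sum_b\pi_*^i(b|s)q(b)\Big).$$
Let $g^i_\sigma(z)$ be its value at the turn of agent $i$. Then
$$y_\alpha\circ G_\sigma=y_\alpha\,\mu_{\alpha,\sigma},\qquad x^i\circ G_\sigma-x^i=K^i_\sigma\,g^i_\sigma,\tag{4}$$
where $\mu_{\alpha,\sigma}$ and the matrix $K^i_\sigma$ are analytic, with $\mu_{\alpha,\sigma}(0)=\lambda_\alpha$ and $K^i_\sigma(0)=I$.

The first identity is (1). For the second, the conditional distribution is unchanged whenever $q$ is constant on the support, that is, whenever $g^i=0$. Taylor's formula in $g^i$ gives the factorisation, and $\varphi(0)=\varphi'(0)=1$ gives $K^i_\sigma(0)=I$.

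The performance difference identity reads
$$V_\pi-V_{\pi_*}=(I-\gamma P_\pi)^{-1}\,\mathbb E_{a\sim\pi}A_{\pi_*}(\cdot,a).\tag{5}$$
At state $s$, the expectation has linear part $\sum_{j,a}A^j_{\pi_*}(s,a)y_{(j,s,a)}$. The critic therefore has zero derivative in $x$, and to first order
$$g^i(z,\xi)=\sum_{j\ne i}B^{ij}z^j(\xi)+\Gamma^iy,\qquad B^{ij}z^j=H^{ij}x^j+\sum_{\alpha=(j,s,a)}b^i_\alpha y_\alpha.\tag{6}$$
Here $z^j(\xi)$ denotes the coordinates of $\xi^j$, and $\Gamma^iy$ is the contribution of the critic. Set $H^{ii}=0$.

Equip $T$ with the inner product
$$\langle u,v\rangle=\frac1\eta\sum_{s,i,a}\rho_{\pi_*}(s)\frac{u^i_s(a)v^i_s(a)}{\pi_*^i(a|s)},$$
summed over used triples. Then $\langle u,Hv\rangle=\sum_s\rho_{\pi_*}(s)\mathcal H_s(u_s,v_s)$, so $H$ satisfies the hypotheses of Lemma 3. By (4) and (6), the differential $M_\sigma=DG_\sigma(0)$ has the form
$$M_\sigma(x,y)=\big(L_\sigma x+C_\sigma y,\ \operatorname{diag}(\lambda)\,y\big).\tag{7}$$

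## Appendix C. Proof of Theorem 5

We use the analytic extensions of the sweeps to a full neighbourhood of $z=0$. Write $\omega=(\sigma_0,\sigma_1,\dots)$ for a sequence of orders and $\|\cdot\|$ for the $\ell^2$ norm.

**Step 1 (two estimates).** For $v=(v_1,v_2,\dots)\in\ell^2$, put $v_0=0$ and
$$(\mathcal L_\omega v)_k=v_{k+1}-M_{\sigma_k}v_k\qquad(k\ge0).$$
We claim that $\|v\|\le C_0\|\mathcal L_\omega v\|$, with $C_0$ independent of $\omega$.

Write $v_k=(x_k,y_k)$ and $e=\mathcal L_\omega v$. Since all multipliers lie in $(0,1)$, equation (7) gives $\|y\|=O(\|e\|)$. Hence $x_{k+1}=L_{\sigma_k}x_k+e'_k$ with $\|e'\|=O(\|e\|)$. Summing (3), with $h(x_0)=0=\lim h(x_k)$, proves the claim.

Next, every orbit of the sweeps that converges to $0$ is square-summable. Indeed, $y_k$ eventually decays geometrically by (4), and $x_{k+1}=L_{\sigma_k}x_k+O(|y_k|+|x_k|^2)$. For large $k$, (3) gives
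$$h(x_{k+1})-h(x_k)\ge\tfrac c2|x_k|^2-C'|y_k|^2,$$
which can be summed.

**Step 2 (stable sets are analytic).** By Step 1, $\mathcal L_\omega$ has a real left inverse $\mathcal K_\omega$ of norm at most $C_0$. We extend it to complex sequences. Choose $\varepsilon>0$ so that each $R_\sigma=G_\sigma-M_\sigma$ is holomorphic and $(2C_0)^{-1}$-Lipschitz near the closed complex $\varepsilon$-ball.

A sequence $v$ in the $\varepsilon$-ball of $\ell^2$ is the orbit of $z$ exactly when
$$\mathcal L_\omega v=\mathcal N_\omega(z,v):=\big(G_{\sigma_0}(z),R_{\sigma_1}(v_1),R_{\sigma_2}(v_2),\dots\big).$$
Choose $\delta\le\varepsilon/2$ so that $C_0|G_\sigma(z)|\le\varepsilon/2$ for all $\sigma$ and all complex $|z|<2\delta$. For these $z$, the map $v\mapsto\mathcal K_\omega\mathcal N_\omega(z,v)$ is a $\frac12$-contraction of that ball. Its fixed point $v^\omega(z)$ is a uniform limit of holomorphic iterates. It is therefore holomorphic in $z$, and $\|v^\omega(z)\|\le C_1|z|$ uniformly in $\omega$.

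Let $\mathbb B$ be the closed real $\delta$-ball. Let $\mathcal W(\omega)$ consist of the $z\in\mathbb B$ whose orbit under $\omega$ satisfies $\sum_{k\ge1}|z_k|^2\le\varepsilon^2$. Such an orbit is a fixed point of the contraction, so it equals $v^\omega(z)$. With $v_0^\omega(z)=z$, it follows that $\mathcal W(\omega)$ is exactly the set of solutions in $\mathbb B$ of
$$v^\omega_{k+1}(z)=G_{\sigma_k}\big(v^\omega_k(z)\big)\qquad(k\ge0).\tag{8}$$
Thus $\mathcal W(\omega)$ is analytic. Put $\mathcal W=\bigcap_\omega\mathcal W(\omega)$.

**Step 3 (convergent runs enter $\mathcal W$).** Draw independent random sequences $\omega_1,\omega_2,\dots$. They are almost surely dense in the space of sequences. The relation $z\in\mathcal W(\omega)$ is closed in $(z,\omega)$, so $\bigcap_l\mathcal W(\omega_l)=\mathcal W$ almost surely.

By Frisch's theorem, a finite intersection already equals $\mathcal W$. Hence, for some deterministic $m$,
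$$\Pr\big(\mathcal W(\omega_1)\cap\dots\cap\mathcal W(\omega_m)\ne\mathcal W\big)\le\tfrac12.$$
This event is measurable, being a projection of a $\sigma$-compact set. By independence,
$$\Pr\big(z\in\mathcal W(\omega)\big)\le2^{-1/m}\qquad\text{for every }z\notin\mathcal W.\tag{9}$$

By Step 1, the event $\{\pi_k\to\pi_*\}$ is the union of the events $\Omega_K=\{\sum_{k\ge K}|z_k|^2\le\delta^2\}$. On $\Omega_K$, we have $z_k\in\mathcal W(\sigma_k,\sigma_{k+1},\dots)$ for every $k\ge K$. Lévy's law gives
$$\Pr(\Omega_K\mid\sigma_0,\dots,\sigma_{k-1})\to1$$
almost surely on $\Omega_K$. By (9), almost every run converging to $\pi_*$ therefore lies in $\mathcal W$ for all large $k$.

**Step 4 (leading terms do not depend on the order).** Let $\mathcal I$ be the ideal of real analytic germs at $0$ that vanish on $\mathcal W$. Let $\mathcal R$ be the quotient ring and $\mathfrak m$ its maximal ideal. Every sweep maps points of $\mathcal W$ near $0$ into $\mathcal W$. Thus composition with $G_\sigma$ acts on $\mathcal R$, and the subspace
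$$W=\bigcap_{\psi\in\mathcal I}\ker D\psi(0)$$
is invariant under every $M_\sigma$.

For $w\in W$, differentiating (8) shows that $Dv^\omega(0)w\in\ell^2$ is the linear orbit of $w$. That orbit tends to zero for every $\omega$. By (7) and Lemma 3, $W\cap\{y=0\}=0$.

The coordinates $y_\alpha$ therefore span $W^*\cong\mathfrak m/\mathfrak m^2$. Consequently, their monomials of degree $N$ span $\mathfrak m^N/\mathfrak m^{N+1}$. By (4), composition with any sweep multiplies the class of such a monomial by the corresponding product of multipliers.

All sweeps thus induce **the same operator** $\Lambda$ on $\mathfrak m^N/\mathfrak m^{N+1}$. Its eigenvalues are products of $N$ multipliers, so $\Lambda-I$ is invertible for $N\ge1$.

**Step 5 (excluding exposed triples).** Suppose that transitions depend on actions and that $\alpha$ is exposed. The iterates are fully mixed, so Step 3 and the hypothesis of the theorem imply $y_\alpha\notin\mathcal I$.

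By Krull's theorem, $y_\alpha$ has a nonzero class in some $\mathfrak m^N/\mathfrak m^{N+1}$. By (4), this class is an eigenvector with eigenvalue $\lambda_\alpha$. Condition (N1) forces $N=1$, so $y_\alpha$ does not vanish on $W$.

The injective map $y$ on $W$ intertwines every $M_\sigma$ with $\operatorname{diag}(\lambda)$. Hence $W$ is spanned by common eigenvectors, and one of them contradicts (N2). We may therefore assume that transitions do not depend on actions, or that no triple is exposed.

**Step 6 ($x$ vanishes on $\mathcal W$ near $0$).** Suppose otherwise. By Krull's theorem, there is a largest $N\ge1$ such that all coordinates of $x$ lie in $\mathfrak m^N$. Write $[\cdot]$ for classes modulo $\mathfrak m^{N+1}$, taken coordinatewise, so that $[x]\ne0$.

By (4), the coordinates of $g^i_\sigma$ also lie in $\mathfrak m^N$, and
$$[g^i_\sigma]=(\Lambda-I)[x^i]\qquad\text{for every }\sigma.\tag{10}$$

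*Transitions do not depend on actions.* Then $g^i(z,\xi)$ depends only on $\xi^{-i}$. If $i$ is first in $\sigma$ and last in $\tau$, we have $g^i_\tau=g^i_\sigma\circ G_\tau$. Equation (10) gives $[g^i_\sigma]=\Lambda[g^i_\sigma]$. Hence $[g^i_\sigma]=0$, and so $[x^i]=0$ for every $i$. This is a contradiction.

*No triple is exposed.* Compare $\sigma=(i,j,\dots)$ with $\tau=(j,i,\dots)$. At a state where $j$ mixes, it has no unused action. Multilinearity gives
$$g^i_{\tau,s}-g^i_{\sigma,s}=H^{ij}_s(z)\,\big(x^j_s\circ G_\tau-x^j_s\big),$$
where $H^{ij}_s(z)$ is analytic and equals the corresponding block of $H$ at $0$. By (10), $H^{ij}_s(0)(\Lambda-I)[x^j_s]=0$. Where $j$ does not mix, $T^j_s=0$. Summing over $j$ gives $H(\Lambda-I)[x]=0$, again a contradiction.

**Step 7 (back to the initial policy).** Let $Z\subset\Pi$ consist of the policies whose images under all finite compositions of sweeps, including the empty one, satisfy
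$$\pi^i(a|s)\,\pi_*^i(b|s)=\pi^i(b|s)\,\pi_*^i(a|s)$$
for all $i,s$ and all $a,b$ in the support of $\pi_*^i(\cdot|s)$. This set is analytic, and $G_\sigma(Z)\subset Z$.

If $z\in\mathcal W$ is sufficiently small, all its images have norm at most $C_1|z|$ and remain in $\mathcal W$. By Step 6 they all have $x=0$. Step 3 therefore shows that some run from $\pi_0$ enters $Z$.

Each $G_\sigma$ maps $\Pi$ onto itself. Indeed, it preserves supports, so the image of the relative interior is both open and closed in that interior. Compactness then gives the boundary. By admissibility, $G_\sigma^{-1}$ is analytic near $\Pi$. Thus
$$Z\supset G_\sigma(Z)\supset G_\sigma^2(Z)\supset\cdots$$
is a chain of analytic sets. It stabilises by Frisch's theorem, and injectivity gives $G_\sigma(Z)=Z$.

No run can therefore enter $Z$ from outside, so $\pi_0\in Z$. This proves the ratio identity and shows that every possible $\pi_k$ lies in $Z$. Finally, apply to $\pi_k$ an order that starts with $i$. The ratio of $a$ to $b$ is unchanged and $\varphi$ is injective, so (1) gives $Q^i_{\pi_k}(s,a)=Q^i_{\pi_k}(s,b)$. ∎

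## Appendix D. Proofs of Theorem 6 and Proposition 7

**Theorem 6, item 1.** Each agent's gain in the fixed-critic objective is at least its drift, since keeping its policy is feasible. These gains telescope to $\mathbb E_{\pi_{k+1}}A_{\pi_k}(s,\cdot)$. The performance difference identity gives
$$V_{\pi_{k+1}}(s)-V_{\pi_k}(s)\ge\sum_i\mathfrak D^i_{\pi_k}(\pi^i_{k+1}|s)\ge c\sum_i\big|\pi^i_{k+1}(\cdot|s)-\pi^i_k(\cdot|s)\big|^2$$
for some $c>0$. The last inequality holds because the ratios in (1) stay in a compact subset of $(0,\infty)$.

The steps therefore tend to zero. The limit set is connected, and each of its points is fixed by some sweep, hence stationary. Its points have return at least $J(\pi_0)$ and so are regular.

A regular stationary policy is isolated among stationary policies. Nearby ones must have $y=0$, since the unused advantages are nonzero. They then satisfy $Hx+O(|x|^2)=0$ by (6), which forces $x=0$. Hence $\pi_k$ converges.

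If an unused action had positive advantage at the limit, its positive probability would eventually grow at every iteration. It could not then tend to zero. The limit is therefore an NE.

**Items 2 and 3.** The stationary policies with return at least $J(\pi_0)$ form a compact set of isolated points, so there are finitely many. Apply Theorem 5 to each limit of positive probability. If $\pi_0$ is tie-free, no support can contain two actions, and a deterministic regular NE is strict.

**Item 4.** Each strict NE $e$ has a forward-invariant neighbourhood on which all unused probabilities contract by a fixed factor, uniformly over nearby games. Entering it along a given finite sequence of orders is an open condition on $(\pi_0,r,P)$. Hence $\Pr(\pi_k\to e)$ is lower semicontinuous.

These finitely many probabilities sum to at most one, and by item 3 they sum to one at the given point. Each is therefore continuous there, and the probability of all other outcomes tends to zero. ∎

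**Proposition 7.** There are no $y$-coordinates, and (5) gives
$$J(\pi)-J(\pi_*)=\tfrac12h(x)+O(|x|^3).$$
For every $x\ne0$, some finite product of the $L_\sigma$ makes $h$ positive. Otherwise (3) would force all linear orbits of $x$ to tend to zero, contrary to Lemma 3.

By compactness of the unit sphere and monotonicity of $h$, there are $\ell$ and $c'>0$ such that every $x$ admits a product of length $\ell$ raising $h$ to at least $c'|x|^2$. The corresponding sweeps raise $J$ above $J(\pi_*)$ whenever $\pi\ne\pi_*$ lies in a small neighbourhood $U$.

By injectivity, no iterate equals $\pi_*$. After each counted iteration, the next $\ell$ orders therefore raise the return permanently above $J(\pi_*)$ with conditional probability at least $p^\ell$. Counting more than $m\ell$ iterations requires $m$ successive failures on disjoint blocks. ∎

## Appendix E. Proof of Theorem 8

**Step 1 (clusters and polynomials).** At a state $s$, a *cluster* is a maximal set of agents with the same type and the same action distribution. There are finitely many patterns of clusters and supports, so we may fix one. Its policies form an open subset $\Sigma$ of an affine space.

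At each state, introduce a variable $t_a$ for each action of each type. Identify a signed measure $u$ with the linear form $\sum_au(a)t_a$. A symmetric function $Q(s,\cdot)$ is then an arbitrary linear functional $Q_s$ on polynomials of the appropriate multidegree, through
$$Q(s,u^1,\dots,u^n)=Q_s(u^1\cdots u^n).$$

Let $\ell_c$ be the form of the policy of cluster $c$, let $T^c$ be its space $T^i_s$, and let $F$ be the product of all agents' forms. The first and second derivatives in the agents' policies are
$$Q_s\Big(F\frac u{\ell_c}\Big)\qquad\text{and}\qquad Q_s\Big(F\frac{uv}{\ell_c\ell_{c'}}\Big).$$
Linear relations between these functionals of $Q$ are exactly relations between the displayed fractions. Distinct $\ell_c$ are not proportional, and no nonzero form of mass zero is a multiple of $\ell_c$. This yields three facts.

(a) *If $\sum_cu_c/\ell_c=0$ and each $u_c$ has mass zero, then every $u_c=0$.* Otherwise there is a pole along some hyperplane $\ell_c=0$.

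(b) *If $\kappa$ is a nonzero quadratic form in a basis of $T^c$, then $\kappa/\ell_c^2$ is not a sum $\sum_du_d/\ell_d$.* That basis and $\ell_c$ are linearly independent, so the fraction has a double pole.

(c) *Suppose that $c$ does not use $a$ and that $c'$ mixes. For some $u\in T^{c'}$, the fraction $(t_a-\ell_c)u/(\ell_c\ell_{c'})$ is not a sum $\sum_du_d/\ell_d$ with $u_d\in T^d$.*

For (c), any $u\ne0$ gives a double pole if $c'=c$. If $c'\ne c$, equality would imply $t_au=u_c\ell_{c'}$ on the hyperplane $\ell_c=0$. There $t_a$ is a free variable absent from $u_c$. If it is also absent from $\ell_{c'}$, any $u\ne0$ gives a contradiction. Otherwise choose $u$ involving $t_a$ and compare degrees in $t_a$.

**Step 2 (parametrising stationary policies).** Let $\mathcal F$ be the space of symmetric functions. Let $\mathcal E\subset\mathcal F\times\Sigma$ be defined by
$$Q_s(Fu/\ell_c)=0\qquad\text{for all }s,\ c\text{ and }u\in T^c.$$
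By (a), these are $\dim\Sigma$ independent linear equations in $Q$. Hence $\mathcal E$ is a smooth vector bundle over $\Sigma$, of total dimension $\dim\mathcal F$. Define
$$\Psi(Q,\pi,\gamma)=(Q-\gamma PV,\gamma),\qquad V(s)=Q(s,\pi).$$

If $(r,\gamma)$ has a stationary policy $\pi\in\Sigma$, it equals $\Psi(Q_\pi,\pi,\gamma)$. The map $\Psi$ is smooth between manifolds of equal dimension. It sends null sets to null sets, and its critical values are null by Sard's theorem. We may therefore discard null sets and critical points in $\mathcal E\times(0,1)$.

**Step 3 (regularity).** By (a), the unused advantages, indexed by state, cluster and action, are independent linear functionals on each fibre. Outside a null set they are nonzero and distinct.

For a cluster with at least two members, (b) shows that the form $\kappa_c(u,v)=Q_s(Fuv/\ell_c^2)$ ranges over all symmetric forms on $T^c$ as $Q$ ranges over the fibre. Outside a null set it is nondegenerate.

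Split $\bigoplus_iT^i_s$ into vectors that are constant within clusters and vectors that sum to zero within each cluster. By symmetry, these two subspaces are $\mathcal H_s$-orthogonal. On the second,
$$\mathcal H_s(u,v)=-\sum_{|c|\ge2}\ \sum_{i\in c}\kappa_c(u^i,v^i),$$
which is nondegenerate.

Any nonzero vector $u$ in the kernel of $\mathcal H_s$ is therefore constant within clusters. The variation $(\delta Q,\delta\pi)=(0,u)$ is then tangent to $\mathcal E$. It leaves $V$ unchanged to first order, by stationarity, so the point is critical for $\Psi$. This proves regularity for almost every $(r,\gamma)$.

**Step 4 (non-resonance).** The unused advantages are independent on each fibre, and $\varphi$ is strictly increasing. A product of two or more multipliers that equals $\lambda_\alpha$ cannot contain $\lambda_\alpha$ as a factor. Each of the countably many relations excluded by (N1) therefore holds only on a null set.

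Let $\alpha=(j,s,a)$ be exposed, and let $c$ be the cluster of $j$ at $s$. Regularity implies that another agent mixes at $s$. By (c), outside a null set the vector $(b^i_{(j',s,a)})_{i\ne j'}$ in (6) is nonzero for every $j'\in c$.

Suppose that a common eigenvector $w=(x,y)$ has $y_\alpha\ne0$. Its eigenvalue is $\lambda=\lambda_\alpha$ for every order. Since the unused advantages are distinct, $y$ is supported on $\{(j',s,a):j'\in c\}$. By (4) and (6),
$$(\lambda-1)x^i=\lambda\sum_{l\text{ before }i}B^{il}w^l+\sum_{l\text{ after }i}B^{il}w^l+\Gamma^iy.$$
Comparing the orders $(i,l,\dots)$ and $(l,i,\dots)$ gives $B^{il}w^l=0$ for all $i\ne l$. Hence $(\lambda-1)x^l=\Gamma^ly$, and
$$(1-\lambda)\,b^i_{(j',s,a)}\,y_{(j',s,a)}=H^{ij'}\Gamma^{j'}y\qquad(j'\in c,\ i\ne j').\tag{11}$$

Now fix $(Q,\pi)$ and vary $\gamma$. In (11), only $\Gamma$ changes. By (5) and $Q_\pi=r+\gamma PV_\pi$, it is rational in $\gamma$ and vanishes at $\gamma=0$.

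At $\gamma=0$, the linear system (11) has only the zero solution. One of its maximal minors is therefore a nonzero rational function, so a nonzero solution exists for only finitely many $\gamma$. Fubini's theorem gives (N2) outside a null set.

**Step 5 (initial ties).** For fixed $\pi_0$ and $\gamma$, the map $r\mapsto Q_{\pi_0}$ is a linear bijection of $\mathcal F$. A tie is the vanishing of one of finitely many nonzero functionals $Q_s\big(F(t_a-t_b)/\ell_c\big)$. The rewards with a tie thus form a null set. ∎
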